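# Randomly Pre-transformed Reed-Muller Codes with Polylogarithmic Memory Achieve the Normal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, a short convolution placed before the polar transform brings Reed-Muller (RM) codes very close to the finite-length limit. Counts of low-weight codewords do not explain this behavior near capacity. In this paper, we study the RM rate profile, with ties spaced evenly, under a random time-varying convolution of memory $\nu$. We prove that $\nu\ge(\log N)^{\kappa}$ suffices, for an absolute constant $\kappa$, on every binary memoryless symmetric channel with capacity bounded away from 0 and 1. For large length $N$, the average maximum-likelihood error probability obeys a classical bound for fully random codes, up to an additive term smaller than every power of $1/N$. These codes therefore achieve the channel dispersion, and at any fixed error probability they come within $\frac12\log N+O(1)$ bits of the best code. The result is asymptotic and does not cover time-invariant convolutions.

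## I. Introduction

Polar codes [1] reach the capacity of every binary memoryless symmetric (BMS) channel, but they approach it slowly as the length $N$ grows. List decoding with a cyclic redundancy check [2] recovers part of the loss. Arıkan's polarization-adjusted convolutional (PAC) code [3] recovers almost all of it at length 128, using the RM information set and a convolution of memory 6. Its simulated error probability is close to the normal approximation [4], which describes the best codes of a given length and dimension.

The usual explanation is the weight spectrum. A convolution is an upper-triangular pre-transformation, and such a map never lowers the minimum distance [5]. For a uniformly random upper-triangular matrix, the average spectrum can be computed recursively [6]. Li et al. [7] showed that, at constant rate, such a matrix reduces the average number of minimum-weight RM codewords from $2^{\Theta(\log^2N)}$ to a power of $N$. Two gaps remain. Low-weight codewords do not determine the error probability near capacity. Moreover, the random matrix has memory $N-1$, whereas a PAC code has short memory.

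Plain RM codes achieve capacity on the erasure channel [8] and on all BMS channels [9], [10]. On the erasure channel, Hassani, Kudekar, Mondelli and Urbanke [11] recently proved that their gap to capacity is $N^{-1/2+o(1)}$. On general BMS channels, the best published gap that we know is $O(\log\log N/\sqrt{\log N})$, which follows from Pfister [12].

In this paper, we prove that a random time-varying convolution of polylogarithmic memory gives the optimal gap $\Theta(N^{-1/2})$, with the optimal constant. On every BMS channel $W$ with capacity $0<I(W)<1$ and dispersion $V(W)$, maximum-likelihood (ML) decoding attains average error probability at most $\epsilon$ with dimension
$$K=NI(W)-\sqrt{NV(W)}\,Q^{-1}(\epsilon)+O(1).$$
This includes the binary symmetric and binary-input Gaussian channels. The precise statements are Theorem 3 and Corollary 1.

With full memory, a wrong message is randomized from its first nonzero position onward, so there are only $N$ cases to consider. With short memory, the randomness switches on and off, in a number of patterns that is almost exponential in $N$. Each pattern spans a different monomial code. Our main step bounds the equivocation of all these codes, with enough margin to pay for their number.

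The rest of the paper is arranged as follows. Section II describes the codes and channels. Section III bounds the equivocation of RM codes and of general monomial codes, and then derives the error probability. Section IV concludes. The proofs are in the appendices.

## II. Background

### A. Monomial Codes and the RM Rate Profile

Let $N=2^m$ and $F_N=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes m}$, with rows indexed by $0,\dots,N-1$. Row $i$ is the evaluation vector of the product of those variables $x_l$ for which the $l$-th binary digit of $i$ is 0. We identify the index with this monomial and write $\deg i$ for its degree. The monomials of degree $j$ form *layer* $j$. The code $\mathrm{RM}(m,r)$ is spanned by layers $0,\dots,r$, and $\mathrm{RM}(m,-1)=\{0\}$.

For $1\le K\le N$, put $R=K/N$ and write
$$K=\dim \mathrm{RM}(m,r-1)+\theta\binom mr,\qquad 0<\theta\le1 .$$
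The *RM rate profile* $\mathcal I$ contains all indices of degree below $r$. It also contains the $\ell$-th smallest index of degree $r$ whenever $\lfloor\theta\ell\rfloor>\lfloor\theta(\ell-1)\rfloor$. Thus ties are spaced evenly, and $\theta=1$ gives the information set of $\mathrm{RM}(m,r)$. Indices outside $\mathcal I$ are *frozen*.

### B. Pre-Transformation with Memory $\nu$

Let $T$ be upper triangular with unit diagonal. Its entries $T_{ij}$ are independent fair bits for $0<j-i\le\nu$, and are zero for $j-i>\nu$. A message $v\in\mathbb F_2^N$ supported on $\mathcal I$ is encoded as $vTF_N$, in $O(N\nu+N\log N)$ operations. The case $\nu=N-1$ is the ensemble of [6], [7]. We write $P_e(T)$ for the ML block error probability.

### C. BMS Channels

Up to equivalence, a BMS channel $W$ is given by a symmetric probability law $\omega$ on $[-1,1]$. On input $x$, the output $y$ has density $1+(-1)^xy$ with respect to $\omega$. The capacity, the Bhattacharyya parameter $Z(W)$ and the moment $s(W)=\int y^2d\omega$ satisfy
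$$I(W)\le s(W),\qquad 1-I(W)\le Z(W)\le\sqrt{1-s(W)} .\tag{1}$$

When the zero word is sent, the information density $\imath=\sum_{i}\log(1+y_i)$ has mean $NI(W)$ and variance $NV(W)$.

## III. The Error Probability near Capacity

### A. Notations and Definitions

Logarithms are to base 2, $h$ is the binary entropy function, and $Q$ is the Gaussian tail function. We fix $\alpha\in(0,\frac12)$. Implied constants may depend on $\alpha$, and $m$ is assumed large in terms of $\alpha$. Put
$$\eta=2^{-m^2},\qquad \gamma=m^{-8}.$$

Let $U$ be a linear code of length $n$, let $X$ be uniform on $U$, and let $Y$ be the channel output. Define the *equivocation* and the *unused capacity* by
$$H_W(U)=H(X|Y),\qquad D_W(U)=nI(W)-I(X;Y)=H_W(U)-\dim U+nI(W).$$
We omit $W$ when it is clear. For a set $S$ of monomials, $H(S)$ and $D(S)$ refer to its span. All cosets of $U$ have the same equivocation. Adding one dimension to $U$ raises $H$, and lowers $D$, by an amount in $[0,1]$.

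Define also
$$L(c)=\prod_{i:c_i=1}\frac{1-y_i}{1+y_i},\qquad \Lambda_U=\sum_{c\in U}L(c),\qquad f_U=\frac1{|U|}\sum_{c\in U}\prod_i\bigl(1+(-1)^{c_i}y_i\bigr).$$
Thus $f_U$ is the density of $Y$. Unless stated otherwise, expectations over $y$ assume that the zero word is sent. Then $E\log\Lambda_U=H(U)$ and $E\log f_U=D(U)$.

For a sequence $w$ indexed by degrees, write $w(S)=\sum_{g\in S}w_{\deg g}$, $\bar w=1-w$ and $w^*=\min(w,\bar w)$. We call $w$ a *price* if it is nondecreasing with values in $[0,1]$. For a linear code $U$ of length $n=2^k$, put
$$w(U)=\sum_j w_j\bigl[\dim(U\cap\mathrm{RM}(k,j))-\dim(U\cap\mathrm{RM}(k,j-1))\bigr].$$
The two definitions agree on monomial codes. For every set $S$ of monomials in $k$ variables,
$$\bigl[H(S)-w(S)\bigr]-\bigl[D(S)-\bar w(S^c)\bigr]=n(1-I(W))-w(\mathbb F_2^n).\tag{2}$$
The right side does not depend on $S$.

### B. Equivocation of RM Codes

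**Lemma 1.** *For every price $w$, the maximum of $H(U)-w(U)$ over linear codes of length $2^k$ is attained at some $\mathrm{RM}(k,j)$, $-1\le j\le k$.*

**Lemma 2.** *Let $w$ be a price with $H(U)\le w(U)+e$ for every linear code $U$ of length $2^{k-1}$. Let $S=S_0\cup x_lS_1$ be a set of monomials in $k$ variables, where $S_0$ and $S_1$ do not involve $x_l$. Then*
$$H(S)\le w(S_0)+w(S_1)-\tfrac1{24}\,w^*(S_0\setminus S_1)+2e .$$

*Proof.* See Appendix A for both lemmas. ∎

**Theorem 1.** *Let $\alpha\le I(W)\le1-\alpha$, $m/2\le k\le m$ and $n=2^k$. Suppose that $\mathrm{RM}(k,j_0)$ has rate $I(W)+O(m^{-1/2})$. Put $e_j=H(\mathrm{RM}(k,j))$ for $j\le j_0$, and $e_j=D(\mathrm{RM}(k,j))$ for $j>j_0$. Then*
$$e_j\le O(n/\sqrt m)\,e^{-|j-j_0|/24}\quad\text{for all }j,\tag{3}$$
$$e_j\le\eta\quad\text{if }|j-j_0|\ge7\log m.\tag{4}$$

*Proof.* See Appendix B. ∎

**Remark 1.** Abbe, Sandon, Shashkov and Viazovska [13] introduced the polynomial Freiman-Ruzsa theorem [14] into the analysis of a Plotkin step, for RM layers on the binary symmetric channel. Lemma 2 extends their idea to all monomial sets and all BMS channels. Lemma 1 is a standard uncrossing argument of Harder-Narasimhan type. For $j\le j_0$, the bound (4) is due to Pfister [12]. For $j>j_0$ we need a different proof, which uses variance decomposition in the spirit of [9], [10].

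### C. Equivocation of Codes Spanned by Blocks

From now on, put
$$b=\lceil40000\log m\rceil,\quad B=2^b,\quad k=m-b,\quad n=2^k,\quad j_0=r-\lfloor b/2\rfloor,\quad p=\lfloor b/100\rfloor .$$
Cut the indices into $n$ *blocks* of $B$ consecutive indices. Block $\beta\in\{0,\dots,n-1\}$ is identified with a monomial in $k$ variables. Since $F_N=F_n\otimes F_B$, the rows in a set $S$ of blocks span $B$ interleaved copies of the monomial code $S$. We call this code $U_S$. It satisfies $H(U_S)=B\,H(S)$ and $D(U_S)=B\,D(S)$.

Let $G$ be the sum of $b$ fair bits and one Bernoulli$(1-\theta)$ bit, all independent, and put
$$\varphi_j=P(G>r-j).$$
A block of degree $j$ contains $B\varphi_j$ frozen indices, up to an error less than 1. The average of $\varphi$ over all blocks is $1-R$. We truncate the frozen and information fractions as follows:
$$\lambda_j=\varphi_j\,\mathbf 1\{j\ge j_0-p\},\qquad \mu_j=\bar\varphi_j\,\mathbf 1\{j\le j_0+p+1\}.$$

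**Theorem 2.** *Let $\alpha\le R\le1-\alpha$ and $|I(W)-R|\le m^{-9}$. Let $S$ be any set of blocks.*

1. *If $S$ contains at most $3/4$ of layer $j_0$, then $H(S)\le(1-\gamma)\lambda(S)+2\eta$.*
2. *If $S$ contains at least $1/4$ of layer $j_0$, then $D(S)\le(1-\gamma)\mu(S^c)+2\eta$.*

*Proof.* See Appendix C. In outline, $\varphi$ rises more slowly than the equivocation profile in Theorem 1, so a slight modification of $\varphi$ is a valid price for all linear codes. Lemma 2 then gives a saving proportional to the edge boundary of $S$ in the cube. An isoperimetric estimate turns this saving into the factor $1-\gamma$. ∎

### D. Error Probability of Pre-transformed RM Codes

Theorem 2 concerns averages. A union bound over many sets $S$ needs exponential moments, which the next lemma supplies.

**Lemma 3.** *Let $I(W)\le1-\alpha$, $0<\delta\le\alpha^2$ and $t=\delta^2$. There are BMS channels $W_\downarrow$ and $W_\uparrow$, with capacities within $h(\delta)+\delta$ of $I(W)$, such that every linear code $U$ satisfies*
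$$E_W\Lambda_U^{\,t}\le2^{tH_{W_\downarrow}(U)},\qquad E_Wf_U^{\,t}\le2^{tD_{W_\uparrow}(U)} .$$

*Proof.* See Appendix D. ∎

**Remark 2.** Lemma 3 is related to Samorodnitsky's inequality [15] and to the comparisons in [16]. Those results replace $W$ by an erasure channel and in general lose a constant in rate. Here the comparison channels are arbitrarily close to $W$.

**Theorem 3.** *There is an absolute constant $\kappa$ with the following property. For every $\alpha\in(0,\frac12)$, all $m\ge m_0(\alpha)$, every BMS channel with $\alpha\le I(W)\le1-\alpha$, every $1\le K\le N$ and every $\nu\ge m^\kappa$, the ensemble of Section II satisfies*
$$E_T\,P_e(T)\le E\min\{1,2^{K-\imath}\}+2^{-m^2/6}.\tag{5}$$

*Proof.* See Appendix E. As for random convolutional codes [17], we sort the wrong messages by the intervals on which the convolution is active. Part 1 of Theorem 2 shows that messages with few active blocks contribute almost nothing. Part 2 shows that the other messages, taken together, contribute essentially no more than independent uniform codewords. ∎

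The first term of (5) is the dependence-testing bound for fully random codes [4], up to one bit in $K$.

**Corollary 1.** *Under the assumptions of Theorem 3,*
$$E_T\left|P_e(T)-Q\!\left(\frac{NI(W)-K}{\sqrt{NV(W)}}\right)\right|=O\!\left(\frac{\log N}{\sqrt N}\right).$$
*For each fixed $\epsilon\in(0,1)$, some dimension*
$$K=NI(W)-\sqrt{NV(W)}\,Q^{-1}(\epsilon)+O(1)$$
*has $E_TP_e(T)\le\epsilon$. No code of length $N$ and error probability at most $\epsilon$ carries more than $K+\frac12\log N+O(1)$ bits.*

**Remark 3.** The proof gives $\kappa=10^5$, which we have not tried to reduce. It gives no numerical guarantee at length 128.

## IV. Conclusion

A random time-varying convolution of polylogarithmic memory makes the evenly spaced RM rate profile second-order optimal under ML decoding, on every BMS channel with capacity strictly between 0 and 1. The proof uses the independence of the taps at different times. Whether a time-invariant convolution of comparable memory suffices on all these channels is not settled here, and neither is efficient decoding.

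## Appendix A

*Proof of Lemma 1.* With $X$ uniform on $\mathbb F_2^n$, we have $H(U)=H(X|Y)-H(X\bmod U\,|\,Y)$. The pair $(X\bmod U,\ X\bmod U')$ is equivalent to $X\bmod(U\cap U')$, and each member of the pair determines $X\bmod(U+U')$. Submodularity of entropy gives
$$H(U+U')+H(U\cap U')\ge H(U)+H(U').\tag{6}$$

The function $\dim(U\cap\mathrm{RM}(k,j))$ satisfies the same inequality. So does $H-w$, because
$$-w(U)=-w_k\dim U+\sum_{j<k}(w_{j+1}-w_j)\dim(U\cap\mathrm{RM}(k,j)).$$
Hence the sum of two maximizers is a maximizer, and there is a unique largest one. Since $H-w$ is invariant under the affine group of $\mathbb F_2^k$, so is this maximizer. The only binary linear codes of length $2^k$ invariant under this group are $\{0\}$ and the RM codes [18]. ∎

*Proof of Lemma 2.* The entropic Ruzsa distance is $d[A;A']=H(A+A')-\frac12H(A)-\frac12H(A')$, computed with independent copies. It is nonnegative and satisfies the triangle inequality. By [14, Theorem 1.8], for any random vectors $A,A'$ in a finite binary vector space there is a subspace $J$, with uniform element $A_J$, such that
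$$d[A;A_J]+d[A';A_J]\le11\,d[A;A'].\tag{7}$$
Directly from the definition,
$$d[A;A_J]=\tfrac12\bigl(H(A)+\dim J\bigr)-H(A\,|\,A\bmod J).\tag{8}$$

Let $M=S_0\setminus S_1$, and assume first that $S_1\subseteq S_0$. Send a uniform word of the span of $S_0$. Let $Y$ be the output, and let $A$ be the vector of its coefficients on $M$. Then $H(A|Y)=H(S_0)-H(S_1)$. Let $(A',Y')$ be an independent copy.

The span of $S$ consists of the pairs of such words with $A+A'=0$. Therefore
$$H(S)=2H(S_0)-H(A+A'|Y,Y')=H(S_0)+H(S_1)-d,\tag{9}$$
where $d=E\,d[A_Y;A_{Y'}]$ and $A_y$ has the law of $A$ given $Y=y$.

Choose $y'$ with $E\,d[A_Y;A_{y'}]\le d$, and then $y''$ with $d[A_{y''};A_{y'}]\le d$. By (7) and the triangle inequality, some subspace $J$ of the span of $M$ has $E\,d[A_Y;A_J]\le12d$. Let $U=\operatorname{span}(S_1)\oplus J$. Since $H(A|Y,A\bmod J)=H(U)-H(S_1)$, equation (8) gives
$$12d\ge\tfrac12\bigl(H(S_0)+H(S_1)+\dim J\bigr)-H(U).$$

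Let $M'\subseteq M$ be the set of leading monomials of $J$, in an order that refines degree. Then $|M'|=\dim J$ and $H(U)\le w(S_1)+w(M')+e$. Put
$$g=w(S_0)+w(S_1)+2e-H(S_0)-H(S_1)\ge0 .$$
We obtain
$$24d\ge w(M)+|M'|-2w(M')-g=w(M\setminus M')+\bar w(M')-g\ge w^*(M)-g .$$
Thus $d+g\ge w^*(M)/24$, and (9) gives the claim.

For general $S$, apply (6) to the span of $S$ and its image under $x_l\mapsto x_l+1$. This gives
$$2H(S)\le H\bigl(S_0\cup x_l(S_0\cap S_1)\bigr)+H\bigl((S_0\cup S_1)\cup x_lS_1\bigr).$$
Both sets on the right fall under the first case, with the same difference $M$. Adding their bounds proves the lemma. ∎

## Appendix B

*Proof of Theorem 1.* Every layer has size $O(n/\sqrt m)$. Since $j_0=k/2+O(\sqrt m)$, the layers within $\sqrt m$ of $j_0$ have size $\Theta(n/\sqrt m)$.

*Step 1: proof of (3).* Let $\sigma_j=1/(1+e^{-(j-\tau)/24})$, where the real number $\tau$ is chosen so that $\sigma(\mathbb F_2^n)=n(1-I(W))$. The rate of $\mathrm{RM}(k,\lfloor\tau\rfloor)$ is then $I(W)+O(m^{-1/2})$, so $\tau=j_0+O(1)$.

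Put $w^{(k)}=\sigma$ and $w^{(i-1)}_j=\frac12(w^{(i)}_j+w^{(i)}_{j+1})$. We show by induction that $H\le w^{(i)}$ for all linear codes of length $2^i$. The case $i=0$ holds because $w^{(0)}_0=1-I(W)$.

Consecutive terms of $\sigma$, and of $\bar\sigma$, differ by a factor of at most $e^{1/24}$. Averaging preserves this property. Hence
$$w^{(i-1)}_j-w^{(i)}_j\le\tanh(1/48)\,(w^{(i-1)})^*_j\le\tfrac1{48}(w^{(i-1)})^*_j .$$
For $\mathrm{RM}(i,j)$, the set $S_0\setminus S_1$ in Lemma 2 is layer $j$. The lemma therefore gives $H(\mathrm{RM}(i,j))\le w^{(i)}(\mathrm{RM}(i,j))$, and Lemma 1 completes the induction.

Taking $i=k$ and using (2), we get
$$H(\mathrm{RM}(k,j))\le\sum_{i\le j}\binom ki\sigma_i,\qquad D(\mathrm{RM}(k,j))\le\sum_{i>j}\binom ki\bar\sigma_i .$$
Summing geometric series proves (3).

*Step 2: proof of (4) below $j_0$, following [12].* Let $q=\lceil6\log m\rceil$. Let $\mathcal F$ be the family of subspaces of $\mathbb F_2^k$ of codimension $q$. Each nonzero point lies in at most a fraction $2^{-q}$ of them.

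The restriction of $\mathrm{RM}(k,j)$ to $F\in\mathcal F$ is $\mathrm{RM}(k-q,j)$. Its rate is at most that of $\mathrm{RM}(k,j+q)$, which is at most $I(W)-1/m$. For a nonzero RM code, the chain rule gives
$$D=\sum_xI(Y_x;Y_{<x}).\tag{10}$$
By transitivity, $I(X_0;Y_{F\setminus0})\ge I(Y_0;Y_{F\setminus0})\ge1/m$. Let $\ell_F$ be the likelihood ratio of $X_0=1$ against $X_0=0$ given $Y_{F\setminus0}$. By (1), $E\sqrt{\ell_F}\le e^{-1/(2m)}$.

Finner's inequality [19] states that $E\prod_Fg_F^{\,u}\le\prod_F(Eg_F)^u$ for nonnegative functions of independent variables, if each variable enters at most $1/u$ of the functions. With $u=2^q/|\mathcal F|$, it gives
$$P\Bigl(\prod_F\ell_F\ge1\Bigr)\le e^{-2^q/(2m)}\le e^{-m^5/2}.$$
By symmetry, every bit can be decoded with this error probability. Fano's inequality gives $H\le n\,h(e^{-m^5/2})\le\eta$.

*Step 3: proof of (4) above $j_0$.* For a linear code $C$, let $g_C(y)$ be the posterior mean of $(-1)^{X_0}$ given all outputs except $y_0$. Put $a(C)=Eg_C^2$.

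Call a function $\psi$ of these outputs *odd for $C$* if changing the signs of $y$ on the support of any $c\in C$ multiplies $\psi$ by $(-1)^{c_0}$. The function $g_C$ is odd. Averaging over the transmitted word shows that an odd function has $E\psi=E[\psi g_C]$. Hence
$$Eg_C=a(C),\qquad (E\psi)^2\le a(C)\,E\psi^2.\tag{11}$$

Take $C=\mathrm{RM}(k,j)$, $g=g_C$ and $a=a(C)$. For a set $J$ of nonzero points, let $P_J$ average over the outputs in $J$. Let $C_{F,J}$ be the subcode supported on $F\setminus J$. With the outputs outside $F$ fixed, $P_Jg$ is odd for $C_{F,J}$. So (11) gives
$$\|P_Jg\|_2^2-\|P_{J\cup(F\setminus0)}\,g\|_2^2\ge\bigl(1-a(C_{F,J})\bigr)\|P_Jg\|_2^2.\tag{12}$$

Let $J$ contain each nonzero point independently with probability $z$, and let $F$ be uniform in $\mathcal F$. In the orthogonal Efron-Stein decomposition $g=\sum_Mg_M$,
$$A(z):=E\|P_Jg\|_2^2=\sum_M(1-z)^{|M|}\|g_M\|_2^2,\qquad A(0)=a,\quad A(1)=a^2 .$$
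A set $M$ meets $F$ with probability at most $2^{-q}|M|$. The mean of the left side of (12) is therefore at most $-2^{-q}A'(z)$.

The subcode supported on $F$ is $\mathrm{RM}(k-q,j-q)$. Its rate is at least that of $\mathrm{RM}(k,j-q)$, which is at least $I(W)+1/m$. Revealing each bit with probability $z$ raises the capacity by at most $z$. For $z\le1/m$, this subcode thus retains equivocation at least $1/m-z$ per coordinate. By subadditivity and transitivity, $X_0$ retains at least this much entropy given the other outputs and revealed bits. By (1),
$$E\bigl[1-a(C_{F,J})\bigr]\ge(1/m-z)^2 .$$

Both factors on the right of (12) decrease with $J$, so they are positively correlated by Harris's inequality. It follows that $-A'(z)\ge2^q(1/m-z)^2A(z)$ for $z\le 1/m$. Integrating gives
$$a^2\le A(1/m)\le a\,e^{-m^3/3}.$$
Finally, (10), transitivity and (1) give $D(C)\le na\le\eta$. ∎

## Appendix C

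*Proof of Theorem 2.* We have $r=m/2+O(\sqrt m)$. By the Berry-Esseen theorem, both $\mathrm{RM}(k,j_0)$ and $\mathrm{RM}(k-1,j_0)$ have rate $R+O(m^{-1/2})$. So Theorem 1, with $\alpha/2$ in place of $\alpha$, applies at both lengths.

*Step 1: estimates on $\varphi$.* We use three facts.

* (a) $\varphi_j$ and $\bar\varphi_j$ are bounded away from zero for $|j-j_0|\le\sqrt b+2$.
* (b) $\varphi_{j_0-p}\le m^{-10}$ and $\bar\varphi_{j_0+p}\le m^{-10}$.
* (c) $\varphi_{j+1}\le e^{1/24}\varphi_j$ and $\bar\varphi_j\le e^{1/24}\bar\varphi_{j+1}$ for $|j-j_0|\le p$.

The central limit theorem gives (a), and Hoeffding's inequality gives (b). For (c), let $G'$ be a sum of $b$ fair bits, and let $|x-b/2|\le p+O(1)$. Comparing consecutive binomial coefficients gives
$$P(G'\ge x)\ge P(G'=x-1)\sum_{1\le i\le\sqrt b}\bigl(\tfrac{49}{51}-o(1)\bigr)^i=\bigl(\tfrac{49}2-o(1)\bigr)P(G'=x-1).$$
Consecutive tails thus have ratio at most $51/49+o(1)<e^{1/24}$. Lower tails are symmetric, and $G$ is a mixture of $G'$ and $G'+1$. This proves (c).

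Let $\mathcal J$ be the interval of degrees with $1/m\le\varphi_j\le1-1/m$. By (a)–(c), it lies inside $(j_0-p,j_0+p)$ and contains every $j$ with $|j-j_0|\le7\log m+2$.

Put $\xi_j=\frac12(\varphi_{j+1}-\varphi_j)$. The law of $G$ is unimodal and has at most $b+2$ atoms, so
$$\xi_j\ge\frac1{2m(b+2)}\ge m^{-2}\quad\text{if }j,j+1\in\mathcal J.\tag{13}$$

*Step 2: a valid price at length $n/2$.* Define
$$w_j=\begin{cases}0,&j<j_0-p,\\ \frac12(\varphi_j+\varphi_{j+1}),&|j-j_0|\le p,\\ 1,&j>j_0+p.\end{cases}$$
By (b), the total price of all monomials in $k-1$ variables is $\frac n2(1-R+O(m^{-10}))$. Change $w_{j_0}$ by $O(m^{-8.5})$ so that the total is exactly $\frac n2(1-I(W))$. By (13), $w$ remains a price.

We claim that $H(U)\le w(U)+\eta$ for every linear code of length $n/2$. By Lemma 1 and (2), it suffices to show that the quantities $e_j$ of Theorem 1 satisfy
$$e_j\le\eta+\sum_{i\le j}\binom{k-1}iw_i\quad(j\le j_0),\qquad e_j\le\eta+\sum_{i>j}\binom{k-1}i\bar w_i\quad(j>j_0).$$
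For $|j-j_0|\ge7\log m$, this follows from (4). Otherwise, keep only the terms with $1\le|i-j|\le\sqrt b$. By (a) and (c), their sum is
$$\Omega\bigl(\sqrt b\,n/\sqrt m\bigr)\,e^{-|j-j_0|/24}.$$
Since $b\to\infty$, this exceeds the bound (3). The claim follows.

*Step 3: the saving on boundary edges.* Fix a variable $x_l$. An *edge of degree $j$* is a pair $\{g,x_lg\}$, where $g$ has degree $j$ and does not involve $x_l$. It is a *boundary edge* if exactly one of its ends is in $S$.

Apply Lemma 2. Since $nI(W)=2\sum_g\bar w_{\deg g}$, both $H(S)-2\eta$ and $D(S)-2\eta$ are bounded by sums over edges, with the following terms.

| Ends in $S$ | Term for $H(S)$ | Term for $D(S)$ |
|---|---|---|
| both | $2w_j$ | $0$ |
| only $x_lg$ | $w_j$ | $\bar w_j$ |
| only $g$ | $w_j-w_j^*/24$ | $\bar w_j-w_j^*/24$ |
| neither | $0$ | $2\bar w_j$ |

Let $|j-j_0|\le p$, and ignore for the moment the change made at $j_0$. Then $w_j=\varphi_j+\xi_j=\varphi_{j+1}-\xi_j$, and (c) gives $w_j^*/24\ge2\xi_j$. So each term for $H(S)$ is at most the sum of $\lambda$ over the ends in $S$. Each term for $D(S)$ is at most the sum of $\mu$ over the ends outside $S$. On a boundary edge, both bounds improve by $\xi_j$.

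A factor $1+\gamma$ absorbs the change at $j_0$. By (b), it also covers the edges with $|j-j_0|>p$.

Now average over $l$. Let $\pi$ be the largest fraction of boundary edges between two consecutive layers of $\mathcal J$, counting all directions. By (13),
$$\begin{aligned}H(S)&\le(1+\gamma)\lambda(S)-m^{-3}n\pi+2\eta,\\ D(S)&\le(1+\gamma)\mu(S^c)-m^{-3}n\pi+2\eta.\end{aligned}\tag{14}$$

*Step 4: isoperimetry.* Let $s_j$ be the fraction of layer $j$ that lies in $S$. Choose independent uniform monomials in layers $j_0$ and $j\in\mathcal J$. Join them by a shortest path that alternately adds and removes a variable as long as both moves are available, and then moves monotonically. At each move, choose uniformly among the available variables.

The path stays in $\mathcal J$ and has at most $m$ edges. Given the sequence of layers visited, each edge is uniform between its two layers, by symmetry under permutations of the variables. Hence
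$$(1-s_{j_0})s_j\le m\pi,\qquad s_{j_0}(1-s_j)\le m\pi .$$
Write $S_{\mathcal J}$ for the part of $S$ with degree in $\mathcal J$. In case 1 of the theorem, $|S_{\mathcal J}|\le4mn\pi$. In case 2, $|(S^c)_{\mathcal J}|\le4mn\pi$. The saving in (14) is therefore at least $m^{-5}|S_{\mathcal J}|$ and $m^{-5}|(S^c)_{\mathcal J}|$, respectively.

*Step 5: the layers outside $\mathcal J$.* Let $\mathcal J=[j_1,j_2]$. We claim that every set $S$ satisfies
$$\begin{aligned}H(S)&\le(1-2/m)\,|\{g\in S:\deg g\ge j_1\}|+\eta,\\ D(S)&\le(1-2/m)\,|\{g\notin S:\deg g\le j_2\}|+\eta.\end{aligned}\tag{15}$$
By Lemma 1 and (2), it suffices to check RM codes.

By (4), $H(\mathrm{RM}(k,j_1))\le\eta$, and each further monomial adds at most 1. Thus the whole of layer $j_1$ is free of cost. It has at least $2n/m$ members, which pays for the factor $1-2/m$. The second bound follows in the same way from $D(\mathrm{RM}(k,j_2-1))\le\eta$, by removing monomials.

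Since $\lambda_j>1-1/m$ above $\mathcal J$ and $\mu_j>1-1/m$ below $\mathcal J$, (15) gives
$$\begin{aligned}H(S)&\le(1-1/m)\lambda(S)+|S_{\mathcal J}|+\eta,\\ D(S)&\le(1-1/m)\mu(S^c)+|(S^c)_{\mathcal J}|+\eta.\end{aligned}\tag{16}$$

Combine (14) and (16) with coefficients $1-m^{-6}$ and $m^{-6}$. By Step 4, the saving in (14) cancels the middle term of (16). The remaining factor is at most $1+\gamma-m^{-7}\le1-\gamma$. ∎

## Appendix D

*Proof of Lemma 3.*

*Step 1: one use of $W_\downarrow$.* Let $W'$ be $W$ followed by a sign change with probability $\delta$. Let $W_\downarrow$ be $W'$ followed by an erasure with probability $\delta$. The capacity drops by at most $h(\delta)+\delta$.

Write $\ell$ for the likelihood ratio of input 1 against input 0. We claim that for $0\le u<1$,
$$\ln E_W(1-u+u\ell)^t\le t\,E_{W_\downarrow}\ln(1-u+u\ell).\tag{17}$$
The expectation on the left is a Hellinger integral. By data processing, it does not decrease when $W$ is replaced by $W'$.

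Under $W'$, the variable $x=\ln(1-u+u\ell)$ satisfies $x\ge\ln\delta$ and $Ee^x=1$. Put $\psi(x)=e^x-1-x$. For $x\ge0$, we have $\psi(tx)\le t^2\psi(x)$. For $x<0$, we have $\psi(tx)\le t^2x^2/2$ and $\psi(x)\ge x^2/(2+|x|)$. In both cases,
$$\psi(tx)\le t^2\bigl(1+\tfrac12\ln\tfrac1\delta\bigr)\psi(x)\le t\delta\,\psi(x).$$
Since $E\psi(x)=-Ex$, we get $\ln Ee^{tx}\le tEx+E\psi(tx)\le t(1-\delta)Ex$. An erasure has $x=0$, so this proves (17).

*Step 2: the first inequality.* Let $\Phi=\ln\Lambda_U$, viewed as a function of $\ell_1,\dots,\ell_n$. With the other variables fixed, it equals a constant plus $\ln(1-u+u\ell_i)$ for some $u\in[0,1)$.

Let $\Phi_i$ be the average of $\Phi$ over $\ell_{i+1},\dots,\ell_n$ drawn from $W_\downarrow$. Hölder's inequality and (17) give
$$\ln E_{\ell_i\sim W}\,e^{t\Phi_i}\le E_{\ell_{>i}\sim W_\downarrow}\ln E_{\ell_i\sim W}\,e^{t\Phi}\le t\Phi_{i-1}.$$
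Iterating yields $E_We^{t\Phi}\le e^{t\Phi_0}=2^{tH_{W_\downarrow}(U)}$.

*Step 3: one use of $W_\uparrow$.* Let $W_\uparrow$ reveal the input with probability $\delta$, and otherwise act as $W$. The capacity rises by at most $\delta$. Put $\chi(z)=\sum_{i\ge1}z^{2i}/(2i(2i-1))$.

If the input has $E(-1)^X=g$, the output of $W_\uparrow$ has the following relative entropy, in nats, with respect to its law under a fair input:
$$\rho(g)=(1-\delta)\int\chi(gy)\,d\omega+\delta\chi(g).$$
We have $0\le\binom{1+t}{2i}\le t(1+t)/(2i(2i-1))$. Also $\int\chi(gy)\,d\omega\le s(W)\chi(g)$, and (1) gives $s(W)\le1-\alpha^2\le1/(1+\delta)$. The binomial series therefore yields
$$\frac1t\ln\int(1+gy)^{1+t}d\omega\le(1+t)\int\chi(gy)\,d\omega\le\rho(g).\tag{18}$$

*Step 4: the second inequality.* Let $P$ be the joint law of a uniform codeword $X$ and its output $Y$ through $W$. Let $P^*$ have density $f_U(Y)^t/M$ with respect to $P$, where $M=E_Wf_U^t$. Since $f_U$ is invariant under sign changes by codewords, $X$ is still uniform under $P^*$. Let $Y'$ be an output of $W_\uparrow$ on $X$, independent of $Y$ given $X$.

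Write $\mathrm{KL}$ for relative entropy in nats. Let $\Gamma_i$ be the relative entropy of $(Y_{\le i},Y'_{>i})$ under $P^*$, with respect to the product of the output laws for fair inputs. Direct calculation gives
$$\Gamma_0=D_{W_\uparrow}(U)\ln2,\qquad \Gamma_n-\bigl(1+\tfrac1t\bigr)\mathrm{KL}(P^*\|P)=\tfrac1t\ln M.\tag{19}$$

Condition on $(Y_{<i},Y'_{>i})$. Let $g$ be the conditional mean of $(-1)^{X_i}$, let $\zeta$ be the conditional law of $Y_i$, and let $\omega_g=(1+gy)\omega$. The variational formula for relative entropy and (18) give
$$\mathrm{KL}(\zeta\|\omega)=\mathrm{KL}(\zeta\|\omega_g)+\int\ln(1+gy)\,d\zeta\le\bigl(1+\tfrac1t\bigr)\mathrm{KL}(\zeta\|\omega_g)+\rho(g).$$
By the chain rule and convexity of relative entropy,
$$\Gamma_i-\Gamma_{i-1}=E\bigl[\mathrm{KL}(\zeta\|\omega)-\rho(g)\bigr]\le\bigl(1+\tfrac1t\bigr)E\,\mathrm{KL}\bigl(P^*_{Y_i|X,Y_{<i}}\,\big\|\,W(\cdot|X_i)\bigr),$$
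where the expectations are under $P^*$. Since $X$ has the same law under $P$ and $P^*$, the expectations on the right sum to $\mathrm{KL}(P^*\|P)$. With (19), this gives $\ln M\le t\Gamma_0$. ∎

## Appendix E

*Proof of Theorem 3.* Take $\kappa=10^5$, so that $\nu\ge B^2$. In Steps 1–4, assume $|R-I(W)|\le m^{-10}$. Apply Lemma 3 with $\delta=m^{-10}$ and $t=m^{-20}$. Theorem 2, with $\alpha/2$ in place of $\alpha$, then applies to both $W_\downarrow$ and $W_\uparrow$.

For a set $S$ of blocks, let $\mathrm{fr}(S)$ and $\mathrm{in}(S)$ count its frozen and information indices. By (a) and (c) of Appendix C, every nonzero $\lambda_j$ or $\mu_j$ is at least $B^{-1/2}$. Hence
$$B\lambda(S)\le(1+\gamma/4)\,\mathrm{fr}(S),\qquad B\mu(S)\le(1+\gamma/4)\,\mathrm{in}(S).\tag{20}$$

*Step 1: patterns.* Send the zero word. An error requires a message $v\ne0$ with $L(vTF_N)\ge1$.

Split the ones of $v$ into clusters wherever two consecutive ones are more than $\nu$ apart. A cluster with first position $i$ and last position $i'$ defines the *run* $[i,i'+\nu]\cap[0,N)$. The runs are disjoint. The vector $vT$ is 0 outside the runs and 1 at the start of each run. At all other positions of the runs, which we call *random*, it has independent fair bits.

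The list of pairs $(i,i')$ is the *pattern* of $v$. For a given pattern, let

* $\varrho$ be the number of runs and $u$ their total length;
* $S$ be the set of blocks that the runs meet;
* $z$ be the number of positions in runs that are frozen or come after the last one of their cluster.

At most $2^{u-\varrho-z}$ messages have this pattern. For each of them, $vTF_N$ is uniform on $2^{u-\varrho}$ words of $U_S$. Therefore
$$\sum_{v\text{ with this pattern}}E_TL(vTF_N)\le2^{-z}\Lambda_{U_S}.\tag{21}$$
Every run that is not cut off at $N$ contributes at least $\nu$ to $z$.

We divide the messages into three classes. For any class, the probability that it causes an error is at most $E\min\{1,\sum_vE_TL(vTF_N)\}$, where the sum is over the class.

*Step 2: messages with $z<B^2$.* Such a message has a single run, which reaches the end and contains fewer than $B^2$ frozen indices. Let $m'=\lceil3m/4\rceil$. The last $2^{m'}$ indices include at least $\binom{m'}{r+1}>B^2$ frozen ones, so the run lies among them.

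These rows span a direct sum of $2^{m'}$ repetition codes of length $2^{m-m'}$. This class therefore causes an error with probability at most $N\,Z(W)^{2^{m-m'}}\le\eta$.

*Step 3: messages with $z\ge B^2$ for which $S$ contains at most $3/4$ of layer $j_0$.* Here $\varrho\le1+z/\nu\le2z/B^2$. Each run meets at most two blocks only in part, so
$$\mathrm{fr}(S)\le z+2B\varrho\le(1+\gamma/4)z .$$
Theorem 2 and (20) give $H_{W_\downarrow}(U_S)\le(1-\gamma/2)z+1$.

There are at most $2N^{4z/B^2}$ patterns with a given $z$. Use (21), Lemma 3 and the inequality $\min\{1,\sum_i a_i\}\le\sum_i a_i^t$. This class contributes at most
$$\sum_{z\ge B^2}2N^{4z/B^2}\,2^{1-t\gamma z/2}\le\eta,$$
because $t\gamma=m^{-28}$ and $B\ge m^{40000}$.

*Step 4: the remaining messages.* Call a block *relevant* if its degree is at most $j_0+p+1$. Let $\mathcal Z(v)$ be the set of relevant blocks that contain a non-random position. For a set $\mathcal Z$, let $S_{\mathcal Z}$ consist of the relevant blocks outside $\mathcal Z$.

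For these messages, the runs meet more than $3/4$ of layer $j_0$. At most $2\varrho\le2n/B+2$ of the blocks that they meet contain a non-random position. So $S_{\mathcal Z(v)}$ contains at least $1/4$ of layer $j_0$. For every set $\mathcal Z$ that occurs, Theorem 2 and (20) give
$$D_{W_\uparrow}(U_{S_{\mathcal Z}})\le(1-\gamma/2)\,\mathrm{in}(\mathcal Z)+1.\tag{22}$$

Let $2^Kp_{\mathcal Z}$ be the number of messages in this class with $\mathcal Z(v)=\mathcal Z$. We claim that
$$p_{\mathcal Z}\le2^{-\mathrm{in}(\mathcal Z)}.\tag{23}$$

To see this, put $M=2^{\lceil b/4\rceil}$. A relevant block $\beta$ has at least $k/3$ binary digits equal to 1, so $\beta\ge M$. Each of its $M$ predecessors has degree at most $\deg\beta+\lceil b/4\rceil$, because the binary digit sum is subadditive. The information fraction $\bar\varphi$ of such a predecessor is at least
$$P\bigl(G\le0.24b-O(1)\bigr)\ge2^{-b(1-h(0.24))-o(b)}\ge B^{-0.21}.$$
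Together, the $M$ predecessors thus contain at least $B$ information indices.

If $\beta\in\mathcal Z(v)$, then $v$ vanishes on these predecessors, since $\nu\ge(M+1)B$. Let $\mathcal P$ be the union of the predecessor sets over all $\beta\in\mathcal Z$. Every member of $\mathcal Z\setminus\mathcal P$ immediately follows a maximal interval of $\mathcal P$.

The first $M$ blocks of a maximal interval are the predecessors of a member of $\mathcal Z$. None of them is in $\mathcal Z$, since otherwise the interval would extend further left. Their information indices compensate for the single block that follows the interval. Hence $\mathrm{in}(\mathcal P)\ge\mathrm{in}(\mathcal Z)$, which proves (23).

If $\mathcal Z(v)=\mathcal Z$, the law of $vTF_N$ is invariant under translation by $U_{S_{\mathcal Z}}$. Summing over the class therefore gives
$$\sum_vE_TL(vTF_N)=2^{K-\imath}\sum_{\mathcal Z}p_{\mathcal Z}\,g_{\mathcal Z}(y),\tag{24}$$
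where $g_{\mathcal Z}$ is a convex combination of sign changes of $f_{\mathcal Z}:=f_{U_{S_{\mathcal Z}}}$.

The function $g_{\mathcal Z}$ is invariant under $U_{S_{\mathcal Z}}$. By the inequalities of Hölder and Minkowski,
$$Eg_{\mathcal Z}^t=\int f_{\mathcal Z}\,g_{\mathcal Z}^t\,d\omega^N\le\int f_{\mathcal Z}^{1+t}\,d\omega^N=Ef_{\mathcal Z}^t .$$
Every relevant block has at least $\sqrt B/2$ information indices. So Lemma 3, (22) and (23) give
$$E\Bigl(\sum_{\mathcal Z\ne\emptyset}p_{\mathcal Z}g_{\mathcal Z}\Bigr)^t\le\sum_{i\ge1}N^i\,2^{1-t\gamma\sqrt B\,i/4}\le\eta^2 .$$
By Markov's inequality, the sum over $\mathcal Z\ne\emptyset$ is at most $\eta$, except with probability at most $\eta$.

For $\mathcal Z=\emptyset$, the set $S_\emptyset$ spans $\mathrm{RM}(k,j_0+p+1)$. By (4) and Pinsker's inequality, in $L^1(\omega^N)$ we have
$$\|g_\emptyset-1\|_1\le\|f_\emptyset-1\|_1\le\eta_1:=\sqrt{2B\eta}.$$
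Consequently,
$$P\bigl(g_\emptyset>1+\sqrt{\eta_1}\bigr)=\int f_\emptyset\,\mathbf 1\{g_\emptyset>1+\sqrt{\eta_1}\}\,d\omega^N\le\eta_1+\sqrt{\eta_1}.$$

Since $p_\emptyset\le1$, (24) shows that this class contributes at most $E\min\{1,2^{K-\imath}\}+O(\sqrt{\eta_1})$. Adding the three classes gives
$$E_TP_e(T)\le E\min\{1,2^{K-\imath}\}+\eta^{1/5}.\tag{25}$$

*Step 5: other rates.* Each summand $\log(1+y)$ of $\imath$ is at most 1, and $E(1+y)^{-1}\le1$. By Chernoff's bound, uniformly over channels,
$$P\bigl(|\imath-NI(W)|\ge Nm^{-10}/2\bigr)\le e^{-\Omega(Nm^{-20})}.$$
If $R>I(W)+m^{-10}$, the right side of (5) is therefore at least 1.

If $\alpha/2\le R<I(W)-m^{-10}$, degrade $W$ by erasures until its capacity is $R+m^{-10}$. This cannot lower the error probability. The bound (25) for the degraded channel gives $E_TP_e(T)\le\eta+\eta^{1/5}\le\eta^{1/6}$.

If $R<\alpha/2$, then $\mathcal I$ is contained in an RM information set of rate between $\alpha/2$ and $3\alpha/4$. For the same $T$, our code is a subcode of that larger code, so the previous bound applies. ∎

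*Proof of Corollary 1.* The third absolute moment of $\log(1+y)$ is bounded uniformly over channels. The dispersion is continuous in $\omega$ and vanishes only when $I(W)\in\{0,1\}$. By compactness, $V(W)$ is bounded below in terms of $\alpha$.

By the Berry-Esseen theorem, $\imath$ falls in any unit interval with probability $O(N^{-1/2})$. Summing over unit intervals above $K$ gives
$$E\min\{1,2^{K-\imath}\}=P(\imath\le K)+O(N^{-1/2})=Q\!\left(\frac{NI(W)-K}{\sqrt{NV(W)}}\right)+O(N^{-1/2}).$$
With (5), this proves the statement about achievable $K$.

For the converse, take any code with $2^K$ words. By symmetry, the information density has the same law for every input word. The probability of decoding correctly while $\imath\le K-m/2$ is at most $2^{-m/2}$, because the decoding regions have total $\omega^N$-measure 1. This is the standard converse [4]:
$$P_e\ge P(\imath\le K-m/2)-N^{-1/2}.$$
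The Berry-Esseen theorem now gives the upper bound on the number of bits. It also shows that every $T$ satisfies
$$P_e(T)\ge Q\!\left(\frac{NI(W)-K}{\sqrt{NV(W)}}\right)-O\!\left(\frac m{\sqrt N}\right).$$
Together with the upper bound on $E_TP_e(T)$, this proves the first assertion. ∎

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[2] I. Tal and A. Vardy, "List decoding of polar codes," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[3] E. Arıkan, "From sequential decoding to channel polarization and back again," arXiv:1908.09594, 2019.

[4] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] B. Li, H. Zhang and J. Gu, "On pre-transformed polar codes," arXiv:1912.06359, 2019.

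[6] Y. Li, H. Zhang, R. Li, J. Wang, G. Yan and Z. Ma, "On the weight spectrum of pre-transformed polar codes," arXiv:2102.12625, 2021.

[7] Y. Li, Z. Ye, H. Zhang, J. Wang, G. Yan and Z. Ma, "On the weight spectrum improvement of pre-transformed Reed-Muller codes and polar codes," arXiv:2307.06599, 2023.

[8] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu and R. Urbanke, "Reed-Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[9] G. Reeves and H. D. Pfister, "Reed-Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[10] E. Abbe and C. Sandon, "A proof that Reed-Muller codes achieve Shannon capacity on symmetric channels," *Proc. FOCS*, 2023.

[11] H. Hassani, S. Kudekar, M. Mondelli and R. Urbanke, "Optimal finite-length scaling for Reed-Muller codes on the BEC," arXiv:2612.22719, 2026.

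[12] H. D. Pfister, "Yet another proof that Reed-Muller codes achieve capacity," arXiv:2612.50946, 2026.

[13] E. Abbe, C. Sandon, V. Shashkov and M. Viazovska, "Polynomial Freiman-Ruzsa, Reed-Muller codes and Shannon capacity," arXiv:2411.13493, 2024.

[14] W. T. Gowers, B. Green, F. Manners and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[15] A. Samorodnitsky, "An upper bound on $\ell_q$ norms of noisy functions," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[16] H. Hassani, S. Kudekar, M. Mondelli and R. Urbanke, "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208, 2026.

[17] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[18] E. F. Assmus, Jr. and J. D. Key, "Polynomial codes and finite geometries," in *Handbook of Coding Theory*, vol. II, Elsevier, 1998.

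[19] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.
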